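# Extension bounds for planar assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the $k$-index planar assignment problem of order $n$ is a set of $k-2$ mutually orthogonal Latin squares. It need not extend to a solution with $k+1$ indices. This paper examines how small its extendable part can be. For large $n$ and $3\le k\le \exp((\ln n)^{1/5})$, the worst-case fraction of tuples that can receive a further index is $\Theta(\min\{1,(\ln n)/k\})$. The same holds for the fraction of rows met by a largest common partial transversal. Moreover, for fixed $\varepsilon>0$, every large $n$ and every $k$ between $(1+\varepsilon)\ln n$ and $n^c$, where $c>0$ is an absolute constant, there are $k-2$ mutually orthogonal Latin squares whose common partial transversals all miss linearly many rows. In particular, maximal sets of squares exist for all these parameters.

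## 1 Introduction

Multi-index assignment problems form a hierarchy, since deleting an index from a solution leaves a solution of a smaller problem. Magos, Mourtos and Appa [15, Section 4] describe this hierarchy and discuss its algorithmic use: solve the problem with fewer indices, then extend the solution or use its value as a bound. Their Remark 4.2 states that each axial polytope projects onto the preceding one, whereas for planar polytopes there is only an inclusion. We ask how far this inclusion can be from an equality.

In terms of mutually orthogonal Latin squares (MOLS), a planar solution fails to extend exactly when its set of squares is *maximal*. Single maximal squares exist for all orders above 3 [20], and maximal pairs exist for all orders above 6 that are not twice a prime [7]. Larger maximal sets have been obtained from groups, partial spreads and subsquares [8, 9, 11]. These constructions impose arithmetic conditions on the order and the number of squares. The number of extensions of a set of MOLS is bounded in [6].

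In the other direction, every Latin square of large order $n$ has a partial transversal of size $n-1$ [17]. For a fixed number of squares, Rödl's nibble [18] gives a common partial transversal of size $n-o(n)$. The error term is sharpened in [2, 10, 12], and hypergraphs of slowly growing uniformity are treated in [1].

We show that this behaviour ends once the number of squares passes $\ln n$, and we find the order of magnitude that replaces it over a wide range. The value $\ln n$ is suggested by the entropy bound $((1+o(1))n/e^{k-1})^n$ on the number of common transversals, which holds for fixed $k$ [14]. That bound cannot persist for all $k$, because any proper subset of a set of MOLS has $n$ disjoint common transversals. For the same reason, a construction that works equally well with one more index cannot give the examples we need.

Our construction uses every direction of an affine plane, assigning two directions to some of the indices. This nearly halves the large partial transversals, and the step can be repeated. The product constructions are of the kind developed by Wilson [19]. We also use the counting method of Kleitman and Winston [13], whose combination with random choices is familiar from Ramsey theory [4, 16]. To our knowledge, the halving step and the bounds of Sections 4 and 6 are new.

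Sections 1.1 and 1.2 give the notation and the results, and Section 2 collects tools. Section 3 proves a lower bound valid for every solution. Section 4 presents the basic construction, which Section 5 iterates. Section 6 passes to arbitrary orders and derives the main bounds.

### 1.1 Definitions and notation

Let $k\ge3$ and $n\ge2$, and let $M_1,\dots,M_k$ be disjoint $n$-sets. A *$k$-design of order $n$* is a set $T\subseteq M_1\times\cdots\times M_k$ such that any two elements of different sets lie in exactly one tuple of $T$. Thus $|T|=n^2$, and two tuples share at most one element. A $k$-design is equivalent to $k-2$ MOLS, and its existence implies $k\le n+1$.

A *matching* of $T$ is a set of pairwise disjoint tuples of $T$, that is, a common partial transversal of the squares. Let $\nu(T)$ be the largest size of a matching, and let
$$Z_T(\lambda)=\sum\{\lambda^{|F|}: F\text{ is a matching of }T\}.$$
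Let $\eta(T)$ be the largest size of a union of $n$ matchings. This is the largest number of tuples that can be given a $(k+1)$th index without repeating a pair of elements. Clearly $\eta(T)\le n\,\nu(T)$. Minimising over all $k$-designs of order $n$, put
$$\eta^*(k,n)=\min_T\frac{\eta(T)}{n^2},\qquad \nu^*(k,n)=\min_T\frac{\nu(T)}{n}.$$
Then $\eta^*\le\nu^*\le1$. The constants implied by $O,\Omega,\Theta$ are absolute.

### 1.2 Polyhedral formulation

As in [15], $P_I^{(k,2)}$ is the convex hull of the incidence vectors of the $k$-designs of order $n$. Summing over the last index projects $P_I^{(k+1,2)}$ into $P_I^{(k,2)}$. For the linear relaxations this projection is onto, since each variable can be spread evenly over the new index. For the integer polytopes, every $k$-design $T$ gives an inequality
$$\sum\{x_c:c\in T\}\le\eta(T)\tag{1.1}$$
that is valid on the projection. At the vertex $T$ its left-hand side equals $n^2$. We prove the following as $n\to\infty$.

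* If $k=o(\ln n)$, then $\eta^*$ and $\nu^*$ tend to 1 (Corollary 3.2).
* If $(1+\varepsilon)\ln n\le k\le n^c$, both are at most $1-\delta(\varepsilon)$ (Theorem 6.3).
* If $k\le\exp((\ln n)^{1/5})$, both are $\Theta(\min\{1,(\ln n)/k\})$. This also holds when $k-1$ is a prime power and $n/(k-1)$ is the order of a $k$-design (Theorem 6.4).

## 2 Matchings and related structures

### 2.1 Known results

We use three published theorems.

**(W)** For all large $n$ there are at least $n^{1/17}-2$ MOLS of order $n$ [19]. Hence, for large $k$, both $k$-designs and $(k+1)$-designs exist for every order at least $k^{18}$.

**(P)** For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [5].

**(C)** If a graph has maximum degree $\Delta$ and every neighbourhood spans at most $\Delta^2/f$ edges, where $2\le f\le\Delta^2$, then its chromatic number is $O(\Delta/\ln f)$ [3].

### 2.2 Two counting lemmas

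Define $\psi(x)=\int_0^x-\ln(1-y)\,dy$ for $0\le x\le1$, and $\psi(x)=0$ for $x<0$. This function is continuous, convex and non-decreasing. It satisfies $\psi(1)=1$, and $\psi(x)\ge x^2/2$ on $[0,1]$.

**Lemma 2.1.** *Choose independent, uniformly random subsets of an $m$-set, of sizes $f_1,\dots,f_w$. The probability that they are pairwise disjoint is at most*

1. *$\exp(-\sum_{i<j}f_if_j/m)$;*
2. *$\exp(-m\,\psi(A/m-\theta))$, if $A=\sum f_j\le m$ and every $f_j\le\theta m$.*

*Proof.* Put $A_j=f_1+\dots+f_j$. We may assume $A_w\le m$. Exposing the sets in turn bounds the probability by $\prod_j(1-A_{j-1}/m)^{f_j}$, which gives the first claim. For the second, note that $A_{j-1}\ge\max\{0,y-\theta m\}$ whenever $y\in[A_{j-1},A_j]$. Take logarithms and integrate over $y\in[0,A]$. □

**Lemma 2.2.** *Every $k$-design $T$ of order $t$ satisfies*
$$\ln Z_T(\lambda)\le t\left(2\lambda+O\!\left(\frac{\ln^2t}{k}\right)\right)\qquad(0\le\lambda\le1).$$

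*Proof.* Let $A\subseteq T$ with $|A|\ge2t$. By the Cauchy–Schwarz inequality, $A$ contains at least $k(|A|^2/t-|A|)\ge k|A|^2/(2t)$ ordered pairs of distinct intersecting tuples. So some tuple of $A$ meets at least $k|A|/(2t)$ others.

Fix an ordering of $T$. Given a matching $F$, start from $A=T$. While $|A|\ge2t$, take the first tuple with the above property and remove it from $A$. If it belongs to $F$, record it and also remove every tuple meeting it.

Each record multiplies $|A|$ by at most $1-k/(2t)$. The recorded set $R$ therefore has size at most $j=1+(2t/k)\ln t$. The set $R$ determines the whole run, and hence the final set $A$. Also $R\subseteq F\subseteq R\cup A$. It follows that $Z_T(\lambda)\le(t^2+1)^j(1+\lambda)^{2t}$. Since $t\ge k-1$, this gives the bound. □

## 3 A lower bound for all planar assignments

The proof in this section is a standard nibble. We include it because the dependence on $k$ is needed.

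**Theorem 3.1.** *For large $n$, every $k$-design $T$ of order $n$ satisfies*
$$\frac{\eta(T)}{n^2}\ \ge\ \left(1-O\!\left(\frac1{\ln n}\right)\right)\left(1-\Big(\frac{4(k+1)^2\ln^9n}{n}\Big)^{1/(k+1)}\right).$$

*Proof.* Put $r=k+1$. Form a hypergraph with an edge $\{c\}\cup\{(a,j):a\in c\}$ for every $c\in T$ and $j\in\{1,\dots,n\}$. It is $r$-uniform and $n$-regular and has $n^3$ edges. Any two edges share at most one vertex. Its matching number is $\eta(T)$.

Let $\alpha=1/\ln n$, $\beta=\alpha^3$ and $D^*=2r^2\ln^9n$. We may assume $n>2D^*$, since otherwise the claim is trivial.

Consider a subhypergraph with $e$ edges and maximum degree at most $D$, where $D\ge D^*$ is an integer. Add dummy singleton edges until every vertex has degree $D$. Activate each edge, real or dummy, independently with probability $\pi=\alpha/(rD)$. Accept an active real edge if it meets no other active edge. The expected number of accepted edges is at least $(1-\alpha)\pi e$.

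A real edge *survives* if it is disjoint from all active edges. This has probability $(1-\pi)^{r(D-1)+1}=\exp(-\alpha+O(\beta))$.

For a vertex $v$, let $X_v$ count the real edges $g\ni v$ such that no active edge other than $g$ meets $g\setminus\{v\}$. Then $X_v$ bounds the number of surviving edges at $v$. Each $g\ni v$ is counted with probability
$$p=(1-\pi)^{(r-1)(D-1)}=\exp(-\alpha(1-1/r)+O(\beta)).$$
For distinct $g,g'\ni v$, at most $r^2$ edges meet both $g\setminus\{v\}$ and $g'\setminus\{v\}$. The covariance of the two indicators is therefore at most $r^2\pi\le r/D$, so $\operatorname{Var}X_v\le2rD$. By Chebyshev's inequality, $X_v>(p+\beta)D$ has probability at most $2r/(\beta^2D)$. Delete all edges at the vertices where this happens. The expected number of real edges deleted is at most $2r^2e/(\beta^2D)\le\beta e$.

The remaining surviving edges are disjoint from the accepted ones. Their expected number is at least $e\exp(-\alpha-O(\beta))$, and their maximum degree is at most
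$$D'=\lfloor(p+\beta)D\rfloor=D\exp(-\alpha(1-1/r)+O(\beta)).$$

Starting from $D_0=n$, perform this round for each integer $i$ with $0\le i\alpha\le\ln(n/(2D^*))$. As $i\le\alpha^{-2}$, the accumulated errors in the exponents are $O(\alpha)$. Thus $D_i=n\exp(-i\alpha(1-1/r)+O(\alpha))\ge D^*$ throughout. In expectation, round $i$ accepts at least
$$(1-O(\alpha))\,n^2\,\frac{\alpha}{r}\exp(-i\alpha/r)$$
edges. Comparing the sum over $i$ with an integral gives at least $(1-O(\alpha))\,n^2\,(1-(2D^*/n)^{1/r})$. □

**Corollary 3.2.** *Let $n\to\infty$, and suppose that $k$-designs of order $n$ exist.*

1. *If $k=n^{o(1)}$, then $\eta^*(k,n)\ge(1-o(1))(1-n^{-1/(k+1)})$. In particular, $\eta^*\to1$ when $k=o(\ln n)$.*
2. *If $k\le\sqrt n+1$, then $\eta^*(k,n)=\Omega(\min\{1,(\ln n)/k\})$.*

*Proof.* Theorem 3.1 gives the first claim, and also the second for $k\le n^{1/3}$.

For larger $k$, join two tuples of a $k$-design $T$ when they intersect. This graph is regular of degree $\Delta=k(n-1)$. Adjacent tuples have $(n-2)+(k-1)(k-2)\le2(n-1)$ common neighbours, so each neighbourhood spans at most $\Delta^2/k$ edges. By (C), $T$ splits into $O(kn/\ln n)$ matchings. The $n$ largest of these cover $\Omega(n^2(\ln n)/k)$ tuples. □

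## 4 Planar assignments over an affine plane

Let $q$ be a prime power with $k-1\le q\le2k-1$, and put $d=q+1-k$. The affine plane of order $q$ has $q+1$ directions. Choose $2d$ of them and group them into $d$ pairs. Call these directions, and their lines, *paired*. Call the other $k-d$ directions, and their lines, *single*. Assign the $k-d$ single directions and the $d$ pairs bijectively to the $k$ indices.

Let $T_0$ be a $k$-design of order $t$. Give each line $\ell$ its own set $W_\ell$ of new elements. Single lines receive $t$ elements. In each pair of directions, the lines of one direction receive $\lfloor t/2\rfloor$ elements and those of the other receive $\lceil t/2\rceil$.

Let $M_i$ be the union of the sets $W_\ell$ over all lines assigned to index $i$. For a point $B$, let $M_i(B)$ be the union over those of these lines that pass through $B$. Then $|M_i|=qt$ and $|M_i(B)|=t$.

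At every point $B$, place a copy of $T_0$ on $M_1(B),\dots,M_k(B)$. Use an independent, uniformly random bijection for each $B$ and each index. Let $T$ be the union of the copies. Elements of different sets $M_i,M_j$ belong to non-parallel lines, which meet in exactly one point. Hence $T$ is a $k$-design of order $n=qt$.

We name each tuple of $T$ by a point and a tuple of $T_0$. These names do not depend on the random choices. For a set $F$ of names, let $F_B$ be its part at $B$ and let $f_B=|F_B|$. Define
$$E(F)=\frac1t\sum f_Bf_{B'},$$
where the sum is over the unordered pairs of distinct points joined by a single line.

The set $F$ can be a matching only if each $F_B$ is a matching of $T_0$. In that case $F_B$ occupies a uniformly random $f_B$-subset of $M_i(B)$, independently over all $B$ and $i$. Applying Lemma 2.1 to every single line gives
$$\Pr(F\text{ is a matching of }T)\le\exp(-E(F)).\tag{4.1}$$

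**Theorem 4.1.** *Let $q$ be a prime power and $k=q+1$. If a $k$-design of order $t$ exists, then for $n=qt$,*
$$\nu^*(k,n)\le\frac{3+2\ln(nq)}{q}.$$

*Proof.* Here $d=0$, so every line is single. Let $f$ be the least integer exceeding $t(3+2\ln(nq))$. A set $F$ of size $f$ with all $f_B\le t$ has
$$E(F)=\frac{f^2-\sum f_B^2}{2t}\ge\frac{f(f-t)}{2t}>f\ln(enq).$$
There are at most $(en^2/f)^f\le(enq)^f$ sets of size $f$. By (4.1), the expected number of matchings of size $f$ is less than 1. □

For example, there are $q-1$ MOLS of order $q^2$ whose common partial transversals have only $O(q\ln q)$ cells.

## 5 The halving step

When $d>0$, a matching can concentrate on a paired line $\ell$, and then (4.1) says nothing. However, all the copies of $T_0$ along $\ell$ share the set $W_\ell$. Apart from at most $|W_\ell|$ tuples, the matching must therefore avoid a random half of one index set in each of these copies. The next theorem exploits this.

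**Theorem 5.1.** *Let $k$ be large, and let $q$ be a prime power with $k-1\le q\le k+k^{0.55}$. Let $\rho,h\ge0$, and let $T_0$ be a $k$-design of order $t$ such that*
$$\ln Z_{T_0}(\lambda)\le t(\rho\lambda+h)\qquad(0\le\lambda\le1).$$
*Then some $k$-design $T$ of order $n=qt$ satisfies*
$$\ln Z_T(\lambda)\le n\left(\tfrac35\rho\lambda+h+O\!\left(\frac{\ln^2n}{k}\right)\right)\qquad(0\le\lambda\le1).$$

*Proof.* We first choose the paired directions.

**Lemma 5.2.** *For large $q$ and any $j\le q^{0.6}$, there is a set $\mathcal D$ of $j$ directions with the following property. For any three non-collinear points, at most $q^{0.9}$ other points are joined to all three by lines with directions in $\mathcal D$.*

*Proof.* Take a line $\ell$ and distinct points $B_2,B_3$ outside it. For each $X\in\ell$ not on the line $B_2B_3$, join the direction of $B_2X$ to that of $B_3X$. This gives a loopless multigraph on the directions, with at most $q$ edges and maximum degree at most 2. Split it into three classes of disjoint edges.

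Select each direction independently with probability $2q^{-0.4}$. The probability that a given class has at least $q^{1/4}$ edges with both ends selected is at most $(4eq^{-0.05})^{q^{1/4}}$. There are $O(q^6)$ classes in all. So, with probability tending to 1, this happens for no class and at least $j$ directions are selected. Let $\mathcal D$ consist of $j$ of them.

Now let $B_1,B_2,B_3$ be non-collinear. The points to be counted lie on the $j$ lines through $B_1$ with directions in $\mathcal D$. Such a line that misses $B_2$ and $B_3$ contains at most $3q^{1/4}+1$ of them. The line $B_1B_2$ contains at most $j$, because its points lie in different directions from $B_3$. The same holds for $B_1B_3$. The total is at most $j(3q^{1/4}+3)\le q^{0.9}$. □

We return to Theorem 5.1. Since $2d\le q^{0.6}$, we may take the paired directions from Lemma 5.2 and construct $T$ as in Section 4. Note that $k-d\ge q/2$ and $t\ge k-1\ge q/2$.

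Put $K=3\ln n$. By (4.1), the statement
$$E(F)\le K|F|\quad\text{for every matching }F\text{ of }T\tag{5.1}$$
fails with probability at most $\sum_{f\ge1}n^{2f}e^{-Kf}<1/2$. In Steps 1 and 2 we assume (5.1) and fix a matching $F$.

*Step 1: most of $F$ lies at no more than $q$ points.* Let $G$ be a matching with at most $a$ tuples at each point. The Cauchy–Schwarz inequality, applied in each single direction, gives
$$E(G)\ge\frac{k-d}{2t}\left(\frac{|G|^2}{q}-a|G|\right).$$
Together with (5.1), this yields $|G|\le qa+4Kt$.

Let $S^+$ consist of $q$ points with the largest values of $f_B$, and let $a$ be the least of these values. Obtain $G$ from $F$ by keeping only $a$ tuples at each point of $S^+$, and all tuples elsewhere. The bound on $|G|$ shows that at most $4Kt$ tuples of $F$ lie outside $S^+$.

Put $b=\lceil1000Kt/q\rceil$ and $S=\{B\in S^+:f_B\ge b\}$. Then at most $1004Kt$ tuples of $F$ lie outside $S$.

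*Step 2: either $|S|\le q/2$, or all but $q/25$ points of $S$ lie on one paired line.* Let $s$ be the number of pairs in $S$ joined by single lines. Apply (5.1) to a submatching of $F$ with exactly $b$ tuples at each point of $S$ and none elsewhere. This gives $sb^2/t\le Kb|S|$, so $s\le q^2/1000$.

Call a point of $S$ *typical* if single lines join it to at most $q/20$ other points of $S$. At most $q/25$ points of $S$ are not typical.

Suppose $|S|>q/2$. For any three typical points, more than $q/2-3q/20-3>q^{0.9}$ other points are joined to all three by paired lines. By Lemma 5.2, the three points are collinear. Hence all typical points lie on one line. There are more than $q/20+1$ of them, so this line is paired.

*Step 3: counting the matchings.* A *pattern* is one of the following:

* a set $S$ of at most $q/2$ points;
* a set $S$ of at most $q$ points, together with a paired line $\ell$ such that $|S\setminus\ell|\le q/25$.

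There are $\exp(O(q\ln q))$ patterns. To each pattern attach the polynomial $\prod_{B\in S}Y_B(\lambda)$. If the pattern has a line $\ell$ and $B\in\ell$, then $Y_B$ is the generating polynomial of the matchings of the copy at $B$ that avoid $W_\ell$. Otherwise $Y_B=Z_{T_0}$. Let $Y(\lambda)$ be the sum of these products over all patterns. It has degree at most $n$.

A matching has at most $t$ tuples meeting a given $W_\ell$. So, under (5.1), Steps 1 and 2 show that every matching is the union of at most $1005Kt$ tuples and a set counted by $Y$. Therefore
$$Z_T(\lambda)\le(n^2+1)^{1005Kt}\,Y(\lambda)\qquad(0\le\lambda\le1).\tag{5.2}$$

We now estimate the expectation of $Y$, without conditioning on (5.1). For $B\in\ell$, the set $W_\ell$ forms at least a fraction $0.49$ of one of the sets $M_i(B)$. A given matching of size $f$ in the copy at $B$ avoids it with probability at most $0.51^f$. Thus $\mathbb E\,Y_B(\lambda)\le Z_{T_0}(0.51\lambda)$.

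The copies are independent, and $0.51q+q/25\le\frac35q$. For both kinds of pattern, it follows that
$$\mathbb E\prod_{B\in S}Y_B(\lambda)\le\exp\!\big(n(\tfrac35\rho\lambda+h)\big).$$

By Markov's inequality, with probability at least $1/2$ every coefficient of $Y$ is at most $2(n+1)$ times its expectation. Choose an outcome in which this and (5.1) both hold. Then (5.2) gives
$$\ln Z_T(\lambda)\le n(\tfrac35\rho\lambda+h)+O(t\ln^2n)+O(q\ln q)$$
for all $\lambda\in[0,1]$. Since $q\le2t$ and $t\le2n/k$, the proof is complete. □

Iterating with two different primes gives designs of consecutive orders.

**Proposition 5.3.** *Let $k$ be large, and let $L$ be an integer with $1\le L\le\lceil2\ln k\rceil$. There is an integer $m$ with $k^{18}\le m<k^{3L+19}$, and there are $k$-designs of orders $m$ and $m+1$ whose matchings have size at most $\theta m$, where*
$$\theta=O\!\left((3/5)^L+\frac{\ln^5k}{k}\right).$$

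*Proof.* By (P), the interval $[k,k+k^{0.55}]$ contains distinct primes $q,q'$. Put $Q=(qq')^L\le k^{3L}$. By the Chinese remainder theorem, some $m\in[Qk^{18},Qk^{18}+Q)$ satisfies $q^L\mid m$ and $(q')^L\mid m+1$.

By (W), there is a $k$-design of order $m/q^L$. Apply Lemma 2.2 to it, and then apply Theorem 5.1 $L$ times. Every order involved has logarithm $O(\ln^2k)$. The resulting design $T$ of order $m$ therefore satisfies
$$\ln Z_T(1)\le m\left(2(3/5)^L+O\!\left(\frac{\ln^5k}{k}\right)\right).$$
Every subset of a matching is a matching, so $2^{\nu(T)}\le Z_T(1)$. This gives the bound for order $m$. The same argument with $q'$ gives order $m+1$. □

## 6 Planar assignments of arbitrary order

**Theorem 6.1.** *For all large $k$ and all $n\ge k^{45}$,*
$$\nu^*(k,n)\le\frac{2\ln n}{k}+O\!\left(\frac{\ln^5k}{k}+\exp\Big(-\frac{\ln n}{12\ln k}\Big)\right).$$

*Proof.* Put
$$L=\min\{\lceil2\ln k\rceil,\ \lfloor(\log_kn-39)/6\rfloor\}\ge1,$$
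and take $m$ and $\theta$ from Proposition 5.3. Then $n\ge k^{6L+39}\ge4m^2$. Since $\ln(5/3)>1/2$,
$$\theta=O\!\left(\frac{\ln^5k}{k}+\exp\Big(-\frac{\ln n}{12\ln k}\Big)\right).\tag{6.1}$$

**Lemma 6.2.** *With these parameters, if $\sigma\in[1/k,1]$ and $k\,\psi(\sigma-\theta)>\sigma\ln(6kn)$, then $\nu^*(k,n)\le\sigma+1/k$.*

*Proof.* We randomise Wilson's construction [19]. Write $n=mu+r$ with $k^{18}\le r<k^{18}+m$. Then $r\le2m\le u$. By (W), there is a $(k+1)$-design $U$ of order $u$. Mark $r$ elements of its last index set.

For each $i\le k$, replace every element of the $i$th set of $U$ by a *fibre* of $m$ elements. Add a further element $z_i$ for each marked $z$. This defines a set $M_i$ of size $n$. Now form $T$ as follows.

* For each tuple of $U$ whose last element is unmarked, place the design of order $m$ on its $k$ fibres.
* For each tuple of $U$ whose last element $z$ is marked, place the design of order $m+1$ on its $k$ fibres enlarged by $z_1,\dots,z_k$. Do this so that $(z_1,\dots,z_k)$ is one of its tuples, and delete that tuple.
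* Place a $k$-design of order $r$, given by (W), on the added elements.

A pair of elements from different sets $M_i$, at least one of them in a fibre, determines a unique tuple of $U$. It is covered once by the corresponding copy. A pair of added elements is covered only by the design of order $r$. So $T$ is a $k$-design of order $n$.

Within each copy of the first two kinds, relabel each fibre by an independent, uniformly random permutation. The result is still a $k$-design.

Call a tuple *ordinary* if it uses no added element. A matching has at most $kr\le n/k$ tuples that are not ordinary. Put $N=mu\ge n/2$ and $f=\lceil\sigma N\rceil$.

Fix a set of $f$ ordinary tuples, named before the relabelling. It can become a matching only if its part in each copy is a matching, which then has size at most $\theta m$. In addition, each fibre must be used by at most $m$ of its tuples. For each index, the numbers of tuples using the $u$ fibres add up to $f$. By Lemma 2.1 and Jensen's inequality, the set becomes a matching with probability at most
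$$\exp\big(-kN\,\psi(f/N-\theta)\big).$$

The function $x\mapsto\psi(x-\theta)$ is convex and vanishes at 0, so $\psi(x-\theta)/x$ is non-decreasing. By hypothesis, the probability above is therefore less than $(6kn)^{-f}$. Since $f\ge n/(2k)$, there are at most $(en^2/f)^f\le(6kn)^f$ sets to consider. Hence some outcome has no matching of $f$ ordinary tuples, and it satisfies $\nu(T)\le\sigma n+n/k$. □

To finish the proof of Theorem 6.1, take $\sigma=2\theta+2\ln(7kn)/k$. If $\sigma\le1$, then
$$k\,\psi(\sigma-\theta)\ge\frac k2(\sigma-\theta)^2\ge\frac k2\sigma(\sigma-2\theta)=\sigma\ln(7kn),$$
so $\nu^*\le\sigma+1/k$ by Lemma 6.2. If $\sigma>1$, this bound is trivial. The theorem now follows from (6.1). □

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$,*
$$(1+\varepsilon)\ln n\le k\le n^c\quad\Longrightarrow\quad\nu^*(k,n)\le1-\delta.$$
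*In particular, for every such $n$ and $k$ there is a maximal set of exactly $k-2$ MOLS of order $n$.*

*Proof.* Choose $c\le1/45$ so small that the exponential term in Theorem 6.1, with its implied constant, is at most $1/4$ for $k\le n^c$. For $8\ln n\le k\le n^c$ and large $n$, that theorem gives $\nu^*\le3/4$.

For $(1+\varepsilon)\ln n\le k\le8\ln n$, equation (6.1) gives $\theta=o(1)$. Choose $\delta\in(0,1/4]$ with $(1+\varepsilon)\psi(1-3\delta)>1$, and put $\sigma=1-2\delta$. For large $n$,
$$k\,\psi(\sigma-\theta)\ge(1+\varepsilon)\psi(1-3\delta)\ln n>\ln(6kn).$$
Lemma 6.2 gives $\nu^*\le1-2\delta+1/k\le1-\delta$.

Finally, a design that extends splits into $n$ matchings of size $n$. The designs just obtained therefore do not extend. □

**Theorem 6.4.** *Let $n$ be large and $k\ge3$. Suppose that either*

1. *$k\le\exp((\ln n)^{1/5})$, or*
2. *$k-1$ is a prime power and $n/(k-1)$ is the order of a $k$-design.*

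*Then $\eta^*(k,n)$ and $\nu^*(k,n)$ are both $\Theta(\min\{1,(\ln n)/k\})$. Moreover, if $k/\ln n\to\infty$ and $\ln k=o((\ln n)^{1/5})$, then*
$$(1-o(1))\frac{\ln n}{k}\le\eta^*(k,n)\le\nu^*(k,n)\le(2+o(1))\frac{\ln n}{k}.$$

*Proof.* Designs exist by (W) in the first case and by Section 4 in the second. In both cases $k\le\sqrt n+1$, so the lower bounds follow from Corollary 3.2.

The upper bound is trivial for $k\le\ln n$, so let $k>\ln n$. The second case is then Theorem 4.1. In the first case, $\ln^5k\le\ln n$ and $\ln n/(12\ln k)\ge\ln k$. The error term in Theorem 6.1 is thus $O((\ln^5k)/k)$. This is $O((\ln n)/k)$, and it is $o((\ln n)/k)$ under the final hypothesis. □

**Corollary 6.5.** *Let $n\to\infty$, with $k/\ln n\to\infty$ and $k=n^{o(1)}$. Then $P_I^{(k+1,2)}$ is non-empty for large $n$. Nevertheless, some vertex of $P_I^{(k,2)}$ shares only $o(n^2)$ of its $n^2$ tuples with the projection of any vertex of $P_I^{(k+1,2)}$.*

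*Proof.* Combine (W), Theorem 6.1 and (1.1). □

For such a vertex $T$, give cost 0 to a $(k+1)$-tuple whose first $k$ entries form a tuple of $T$, and cost 1 to all others. Both the linear relaxation and the $k$-index problem then give the lower bound 0. Yet every feasible $(k+1)$-index solution costs $(1-o(1))n^2$, out of a possible $n^2$.

## 7 Concluding remarks

With $o(\ln n)$ indices, almost all the tuples of any planar solution can be given a further index. For $(1+\varepsilon)\ln n\le k\le n^c$ this fails at every large order, although solutions with more indices exist. In the ranges of Theorem 6.4, the guarantee given by Section 3 is best possible up to a constant factor. The loss occurs in a single step of the hierarchy: deleting any one index from our designs leaves a design that splits into $n$ perfect matchings.

Three points are not settled here. We do not determine whether $\nu^*$ tends to 1 when $k\sim\gamma\ln n$ with $0<\gamma\le1$. A factor of 2 separates the constants in Theorem 6.4. Finally, for general $k$ of polynomial size in $n$, the halving step can be applied only boundedly often, so we obtain a constant fraction where the lower bound has order $(\ln n)/k$.

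## References

[1] Alon N., Bollobás B., Kim J.H. and Vu V.H., Economical covers with geometric applications, Proc. London Math. Soc. **86** (2003) 273-301.

[2] Alon N., Kim J.H. and Spencer J., Nearly perfect matchings in regular simple hypergraphs, Israel J. Math. **100** (1997) 171-187.

[3] Alon N., Krivelevich M. and Sudakov B., Coloring graphs with sparse neighborhoods, J. Combin. Theory Ser. B **77** (1999) 73-82.

[4] Alon N. and Rödl V., Sharp bounds for some multicolor Ramsey numbers, Combinatorica **25** (2005) 125-141.

[5] Baker R.C., Harman G. and Pintz J., The difference between consecutive primes, II, Proc. London Math. Soc. **83** (2001) 532-562.

[6] Boyadzhiyska S., Das S. and Szabó T., Enumerating extensions of mutually orthogonal Latin squares, arXiv:1910.02753.

[7] Danziger P., Wanless I.M. and Webb B.S., Monogamous latin squares, J. Combin. Theory Ser. A **118** (2011) 796-807.

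[8] Drake D.A., van Rees G.H.J. and Wallis W.D., Maximal sets of mutually orthogonal Latin squares, Discrete Math. **194** (1999) 87-94.

[9] Evans A.B., Maximal sets of mutually orthogonal Latin squares I, European J. Combin. **12** (1991) 477-482.

[10] Gould S. and Kelly T., Advancing the Rödl nibble: new bounds on matchings and the list chromatic index of hypergraphs, arXiv:2511.11375.

[11] Jungnickel D., Maximal partial spreads and transversal-free translation nets, J. Combin. Theory Ser. A **62** (1993) 66-92.

[12] Kang D.Y., Kühn D., Methuku A. and Osthus D., New bounds on the size of nearly perfect matchings in almost regular hypergraphs, arXiv:2010.04183.

[13] Kleitman D.J. and Winston K.J., On the number of graphs without 4-cycles, Discrete Math. **41** (1982) 167-172.

[14] Luria Z., New bounds on the number of n-queens configurations, arXiv:1705.05225.

[15] Magos D., Mourtos I. and Appa G., Polyhedral results for assignment problems, CDAM Research Report LSE-CDAM-2002-01 (2002).

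[16] Mattheus S. and Verstraete J., The asymptotics of $r(4,t)$, Ann. of Math. **199** (2024) 919-941.

[17] Montgomery R., A proof of the Ryser-Brualdi-Stein conjecture for large even $n$, arXiv:2310.19779.

[18] Rödl V., On a packing and covering problem, European J. Combin. **6** (1985) 69-78.

[19] Wilson R.M., Concerning the number of mutually orthogonal Latin squares, Discrete Math. **9** (1974) 181-198.

[20] Wanless I.M. and Webb B.S., The existence of Latin squares without orthogonal mates, Des. Codes Cryptogr. **40** (2006) 131-135.
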